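\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RIP}{{\rm RIP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the RIP order needed by orthogonal matching pursuit\\ for $\ell_p$ instance optimality, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p<2$ and $p\le q\le 2$. Xu proved that $O(k)$ iterations of Orthogonal Matching Pursuit (OMP) are $(q,p)$ instance optimal of order $k$ if the encoder has the restricted isometry property (RIP) of order $L=k(N/k)^{2-2/p}$. We show that this order is needed even for encoders that are known to admit an instance optimal decoder. For each fixed $c_0$ and all large $N/k$, we construct such an encoder, with the optimal number $O(L)$ of rows and with RIP of order $L/\log^{O(1)}(N/k)$, on which least squares fitting with at most $c_0k$ terms has instance optimality constant larger than $\log(N/k)$. This holds for every preconditioner and every rule for selecting the terms, including rules that know the signal. For OMP with $O(k)$ iterations and no preconditioner, we show that RIP of order $s\le L$ can force a constant of order $\sqrt{L/s}$, which matches the upper bound from Xu's argument.
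\end{abstract}

\section{Introduction}

Let $\Sigma_k$ be the set of vectors in $\R^N$ with at most $k$ nonzero entries, and let
$$
\sigma_k(x)_p:=\min_{z\in\Sigma_k}\|x-z\|_p .
$$
An encoder is an $n\times N$ matrix $\Phi$, and a decoder is a map $\Delta:\R^n\to\R^N$. The pair $(\Phi,\Delta)$ is {\em $(q,p)$ instance optimal} of order $k$ with constant $C$ if
$$
\|\Delta(\Phi x)-x\|_q\le C\,\frac{\sigma_k(x)_p}{k^{1/p-1/q}}\qquad\text{for all }x\in\R^N .
$$
We write that $\Phi$ satisfies $\RIP(s,\delta)$ if $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $x\in\Sigma_s$. Throughout, $1<p<2$ and
$$
L:=k\,(N/k)^{2-2/p}.
$$

Cohen, Dahmen and DeVore \cite{cdd} characterized the encoders that admit an instance optimal decoder by a null space property. They also showed that RIP of order $2k+L$ implies this property. Their decoder is not a practical one. OMP, in contrast, is very simple: each iteration selects the column most correlated with the residual, and then fits the data by least squares on all columns selected so far. Zhang \cite{zhang} proved that $O(k)$ iterations recover $k$-sparse vectors stably under RIP of order $O(k)$. Building on this, Xu \cite{xu} proved that $O(k)$ iterations are $(q,p)$ instance optimal for $p\le q\le2$, and robust to noise, if $\Phi$ also satisfies $\RIP(L,\delta)$. Later work simplified Zhang's proof and lowered the number of iterations \cite{cdd2,fr,ws}.

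The order $L$ is much larger than the number of columns that OMP selects. Some hypothesis beyond Zhang's is unavoidable, since with too few rows there is no instance optimal decoder at all. One may hope that this is the only obstruction, so that OMP succeeds whenever Zhang's condition holds and {\em some} decoder succeeds. Since the null space property does not change when $\Phi$ is replaced by $G\Phi$ with $G$ invertible, it is fair to let OMP use the best preconditioner $G$.

The closest earlier result that we know is due to Cahill, Chen and Wang \cite{ccw}. They constructed a matrix with the $\ell_1$ null space property for which no $G\Phi$ has the RIP required in the analysis of $\ell_1$ minimization; see also \cite{cm,dlr}. These works separate sufficient conditions for recovery from one another. We prove a lower bound for the error of the decoder itself, and it uses only the last step of OMP.

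\begin{defn}
Let $G$ be an invertible $n\times n$ matrix. We call $x^*$ an {\em $M$-term least squares fit} of $x$ for $G\Phi$ if, for some set $\Lambda$ with $\#\Lambda\le M$, it minimizes $\|G\Phi(x-z)\|_2$ over all $z$ supported in $\Lambda$.
\end{defn}

Our main result is the following.

\begin{thm}\label{th:main}
Let $1<p<2$, $0<\delta<1$, and let $c_0$ be a positive integer. There are constants $b,C\ge1$, depending only on $p,\delta,c_0$, with the following property. Suppose that
$$
N/k\ge C\qquad\text{and}\qquad \log(N/k)\le\kappa\le (N/k)^{1/b}.
$$
Then there is an $n\times N$ matrix $\Phi$ with $n\le CL$ such that:
\begin{itemize}
\item[(i)] $\Phi$ satisfies $\RIP(s,\delta)$ for some $s\ge\max\{L/\kappa^b,\ \kappa k\}$.
\item[(ii)] For each $\epsilon\ge0$ there is a decoder $\Delta$ such that, for all $x,y$ with $\|y-\Phi x\|_2\le\epsilon$ and all $q\in[p,2]$,
\begin{equation}\label{eq:good}
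\|\Delta(y)-x\|_q\le 4\,\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+35\,k^{1/q-1/2}\epsilon .
\end{equation}
\item[(iii)] For each invertible $G$ there is $x\in\R^N$ such that every $c_0k$-term least squares fit $x^*$ of $x$ for $G\Phi$ satisfies, for all $q\in[p,2]$,
\begin{equation}\label{eq:bad}
\|x^*-x\|_q>\kappa\,\frac{\sigma_k(x)_p}{k^{1/p-1/q}} .
\end{equation}
\end{itemize}
\end{thm}

The choices $\kappa=\log(N/k)$ and $\kappa=(N/k)^{\gamma/b}$ give the following.

\begin{cor}
Fix $p,\delta,c_0$ as above and $0<\gamma<2-2/p$, and let $N/k$ be large enough. Among the encoders with $O(L)$ rows that have property (ii):
\begin{itemize}
\item[(a)] there is one with RIP of order $L/\log^b(N/k)$ on which OMP has $(q,p)$ instance optimality constant larger than $\log(N/k)$;
\item[(b)] there is one with RIP of order $k(N/k)^{2-2/p-\gamma}$ on which this constant is larger than $(N/k)^{\gamma/b}$.
\end{itemize}
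Both statements hold for every preconditioner, every number of iterations up to $c_0k$, and every $q\in[p,2]$.
\end{cor}

\begin{remark}
In (iii), one signal defeats all supports at once. The theorem therefore covers weak OMP, OMP with normalized columns, orthogonal least squares, subspace pursuit, hard thresholding pursuit, and any other method that ends with a least squares fit on at most $c_0k$ columns. It also covers an oracle that selects the columns after seeing $x$. On the other hand, for small $\delta$ Zhang's theorem applies to $\Phi$, so OMP does recover every $k$-sparse vector stably in $O(k)$ iterations.
\end{remark}

\begin{remark}
The number of rows is optimal up to a constant. Indeed, let $\Phi$ have property (ii), let $\Pi$ be the orthogonal projection onto its row space, and let $e_1,\dots,e_N$ be the standard basis. Apply (\ref{eq:good}) with $q=2$ and $\epsilon=0$, first to $x=0$ and then to the kernel vector $x=e_j-\Pi e_j$. This gives
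$$
\|e_j-\Pi e_j\|_2\le4k^{1/2-1/p}\|\Pi e_j\|_p\le4\sqrt{N/L}\,\|\Pi e_j\|_2 .
$$
Summing the squares yields $N-n\le16nN/L$, and hence $n\ge L/17$.
\end{remark}

Without a preconditioner, a much simpler example gives the exact dependence on the RIP order, with no logarithmic loss.

\begin{thm}\label{th:plain}
Let $1<p<2$, $0<\delta<1$ and $k\le s\le L$. There are an $n\times N$ matrix $\Phi$ with $n\le C(L+s\log(eN/s))$ and a vector $x$ such that $\Phi$ satisfies $\RIP(s,\delta)$ and property (ii), while for $M\le N/2$ and $q\in[p,2]$ every $M$-term least squares fit $x^*$ of $x$ for $\Phi$ obeys
$$
\|x^*-x\|_q\ \ge\ c\left(\frac{L}{s+k(M/k)^{2-2/q}}\right)^{1/2}\frac{\sigma_k(x)_p}{k^{1/p-1/q}} .
$$
Here $c,C>0$ depend only on $p$ and $\delta$.
\end{thm}

\begin{remark}
For $M\le s$ the lower bound on the constant has order $\sqrt{L/s}$. Conversely, the proof of \cite[Lemma 1]{xu}, run with blocks of length $s$, shows that $\RIP(s,\delta)$ implies
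$$
\|\Phi z\|_2\le\sqrt{1+\delta}\,\big(\|z\|_2+\sqrt{L/s}\;k^{1/2-1/p}\|z\|_p\big).
$$
If $\delta$ is small and $s/k$ exceeds a suitable constant, the rest of Xu's proof then gives the constant $O(\sqrt{L/s})$ after $O(k)$ iterations. So $\sqrt{L/s}$ is the true worst case order.

If $q<2$ and $s\le L/\log(N/k)$, further iterations cannot keep the constant bounded as $N/k\to\infty$. The residual vanishes after at most $n=O(L)$ steps, and $k(n/k)^{2-2/q}=o(L)$.
\end{remark}

\begin{remark}
The exponent $b$ in our proof grows rapidly with $c_0$. In the presence of a preconditioner, we leave open what happens for RIP orders between $L/\log^b(N/k)$ and $L$, and whether far more than $O(k)$ iterations can help.
\end{remark}

\section{The proofs of Theorem \ref{th:main} and Theorem \ref{th:plain}}

Put $p':=p/(p-1)$ and $\mu:=k^{1/p-1/2}$, so that $\sqrt L=\mu N^{1/p'}$. The letters $c,C$ denote positive constants that depend at most on $p,\delta,c_0$. A {\em Gaussian matrix} with $n$ rows has independent $N(0,1/n)$ entries. Besides Gaussian concentration, we use five known results, in which all constants are absolute.

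\begin{itemize}
\item[(F1)] \cite[Theorem 5.39]{ver} Let $a\ge a'$, and consider an $a\times a'$ matrix of independent standard normal variables, or of independent random signs. With probability at least $1-2e^{-ct^2}$, its singular values are within $C\sqrt{a'}+t$ of $\sqrt a$.
\item[(F2)] \cite{gordon} Let $\Gamma$ be a Gaussian matrix with $n$ rows, let $\mathcal K$ be a set of unit vectors, and let $w(\mathcal K):=\EE\sup_{v\in\mathcal K}\ip gv$ with $g$ standard normal. With probability at least $1-e^{-t^2/2}$, we have $\sqrt n\inf_{v\in\mathcal K}\|\Gamma v\|_2\ge\sqrt{n-1}-w(\mathcal K)-t$.
\item[(F3)] \cite[Corollary 1.9]{pv} For $0<\theta<1$ there are $K$ linear forms on $\R^D$, with $D\le K\le C\theta^{-6}D$, such that two unit vectors on which all the forms have the same signs are at distance at most $\theta$.
\item[(F4)] \cite[Theorem 6.2.1]{mat} If $K\ge P\ge2$, then $K$ polynomials of degree at most $2$ in $P$ real variables have at most $(100K/P)^P$ sign patterns in $\{-1,0,1\}^K$.
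\item[(F5)] \cite{cp,glu} The absolutely convex hull of at most $N$ vectors of length at most $R$ in $\R^r$ has volume at most $\big(CR\sqrt{\log(2+N/r)}/r\big)^r$.
\end{itemize}

The first two lemmas provide property (ii). They are variants of known arguments, namely the bound for correlated Gaussian designs in \cite{rwy} and the construction of a decoder in \cite{cdd}.

\begin{lem}\label{le:width}
Let $E$ be a matrix with $N$ columns, each of length at most $2$, such that $\|Ev\|_2\ge\|v\|_2/\sqrt2$ for all $v$. Let $\Gamma$ be a Gaussian matrix with $n\ge10^4p'L$ rows. With probability at least $1-e^{-n/50}$,
$$
\|v\|_2\le3\|\Gamma Ev\|_2+\frac{\|v\|_p}{8\mu}\qquad\text{for all }v\in\R^N .
$$
\end{lem}

\begin{proof}
Let $\mathcal K:=\{Ev:\|Ev\|_2=1,\ \|v\|_p\le12\mu\}$. Then
$$
w(\mathcal K)\le12\mu\,\EE\|E^\top g\|_{p'}\le24\mu\sqrt{p'}\,N^{1/p'}\le0.24\sqrt n .
$$
By (F2) with $t=\sqrt n/5$, with the stated probability $\|\Gamma u\|_2\ge1/2$ for all $u\in\mathcal K$. If $\|v\|_p\le12\mu\|Ev\|_2$, this gives $\|v\|_2\le\sqrt2\|Ev\|_2\le3\|\Gamma Ev\|_2$. Otherwise $\|v\|_2\le\sqrt2\|Ev\|_2\le\|v\|_p/(8\mu)$.
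\end{proof}

\begin{lem}\label{le:decoder}
If $\|v\|_2\le5\|\Phi v\|_2+\|v\|_p/(4\mu)$ for all $v$, then $\Phi$ has property (ii).
\end{lem}

\begin{proof}
Since $\|v\|_p\le\sqrt2\mu\|v\|_2+\sigma_{2k}(v)_p$, the hypothesis gives
\begin{equation}\label{eq:nsp}
\|v\|_2\le10\|\Phi v\|_2+\sigma_{2k}(v)_p/(2\mu).
\end{equation}
Let $\Delta(y)$ minimize $\sigma_k(z)_p$ subject to $\|\Phi z-y\|_2\le\epsilon$. By (\ref{eq:nsp}), the minimum is attained whenever the constraint is feasible. For $v:=\Delta(y)-x$ we have $\|\Phi v\|_2\le2\epsilon$ and $\sigma_{2k}(v)_p\le2\sigma_k(x)_p$. Hence $\|v\|_2\le20\epsilon+\sigma_k(x)_p/\mu$. Now apply H\"older's inequality to the $3k$ largest entries of $v$, and bound the others by Stechkin's inequality $\sigma_k(z)_q\le k^{1/q-1/p}\|z\|_p$. We get
$$
\|v\|_q\le(3k)^{1/q-1/2}\|v\|_2+k^{1/q-1/p}\sigma_{2k}(v)_p ,
$$
and (\ref{eq:good}) follows.
\end{proof}

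The next lemma lets us treat all preconditioners, however badly conditioned. It uses the familiar method of counting sign patterns, as in \cite{afr}.

\begin{lem}\label{le:net}
Let $X$ be the image of a polynomial map $\R^P\to\R^D$ of degree at most $2$, where $2\le P\le D$. For $0<\theta<1$, the set $\{v/\|v\|_2:0\ne v\in X\}$ contains a $\theta$-net with at most $(C\theta^{-6}D/P)^P$ points.
\end{lem}

\begin{proof}
Compose the forms in (F3) with the polynomial map. Choose one normalized vector for each sign pattern attained on $X\setminus\{0\}$, and count the patterns by (F4).
\end{proof}

\medskip
\noindent{\bf The encoder.}
Our matrix has $m\gg n$ special columns $u_t$. For each of them, a tail of small $\ell_p$ norm produces a large multiple of $a_t=u_t+\xi_t$, where $\xi_t$ is an independent random vector. To distinguish this tail from a change in $x_t$, a decoder has to test the data in the direction $\xi_t$. A least squares fit only tests it against the vectors $G^\top G\varphi_j$, $j\in\Lambda$, where $\varphi_j$ are the columns of $\Phi$. The $n^2$ entries of $G$ are too few to provide all the directions $\xi_t$.

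To fix the parameters, put $M:=c_0k$ and
$$
\lambda:=4c_0+9,\qquad\rho_0:=\kappa,\qquad\rho_{i+1}:=\rho_i^{2\lambda+2},\qquad\nu:=\rho_{8c_0},
$$
$$
n:=\lceil10^4p'L\rceil,\quad h:=\big\lceil\nu^{10p/(2-p)}\big\rceil,\quad
d:=k\Big\lceil\frac{L}{k\nu^6h^{2/p'}}\Big\rceil,\quad m:=hd,\quad J:=\Big\lfloor\frac N{4h}\Big\rfloor .
$$
Both $\nu$ and $h$ are bounded by fixed powers of $\kappa$, whereas $L/k$ and $N/L$ are fixed positive powers of $N/k$. We can therefore choose $b$ so large that $\kappa\le(N/k)^{1/b}$ implies
$$
L/k\ge\nu^8h,\qquad N/L\ge\nu^5,\qquad\kappa^b\ge\nu^6h .
$$
As $\nu\ge\kappa\ge\log(N/k)$, we may assume that $\kappa$ and $\nu$ exceed any given constant. Using $1-2/p'=(2-p)/p$, we obtain
\begin{equation}\label{eq:par}
\begin{gathered}
\max\{\nu^2k,\ L/\kappa^b\}\le d\le Cn/\nu^6,\qquad c\nu^4n\le m\le C\nu^4n,\qquad m\le N/4,\\
J\ge c\nu d,\qquad\nu^3\sqrt d\le C\mu J^{1/p'} .
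\end{gathered}
\end{equation}
Note also that $\log(eN/k)\le2\kappa$. Below, ``with high probability'' means with probability tending to $1$ as $N/k\to\infty$, uniformly in $k$ and $\kappa$.

Fix a $d\times J$ matrix $\Theta_0$ with entries $\pm d^{-1/2}$ such that its $d$ singular values are at least $\frac12\sqrt{J/d}$, and every submatrix with $d$ columns has operator norm at most $C\sqrt\kappa$. Random signs have these properties, by (F1) and a union bound over at most $e^{2\kappa d}$ submatrices. Let $\Theta$ be the $m\times(N-m)$ matrix formed by $h$ diagonal copies of $\Theta_0$, followed by $N-m-hJ\ge N/2$ zero columns.

Let $U,\Xi,B$ be independent Gaussian matrices with $n$ rows and with $m$, $m$ and $N-m$ columns, respectively. Define
$$
A:=U+\Xi,\qquad\Phi:=\big[\,U,\ \ B+\nu^{-2}A\Theta\,\big].
$$
We write $\varphi_j,a_t,\xi_t$ for the columns of $\Phi,A,\Xi$, so that $\varphi_t=a_t-\xi_t$ for $t\le m$. The copies of $\Theta_0$ divide $\{1,\dots,m\}$ into $h$ blocks of size $d$. We divide each block further into {\em groups} of size $k$.

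\begin{lem}\label{le:rip}
With high probability, $\Phi$ satisfies $\RIP(d,\delta)$ and property (ii).
\end{lem}

\begin{proof}
We have $\Phi=\Gamma E$, where $\Gamma:=[U,\Xi,B]$ and
$$
E(x',x''):=(x'+\nu^{-2}\Theta x'',\ \nu^{-2}\Theta x'',\ x''),\qquad x'\in\R^m,\ x''\in\R^{N-m}.
$$
The columns of $E$ have length at most $2$. Since $\|x'+v\|_2^2+\|v\|_2^2\ge\|x'\|_2^2/2$ for every $v$, Lemma \ref{le:width} applies, and Lemma \ref{le:decoder} gives (ii).

For $x\in\Sigma_d$, the choice of $\Theta_0$ gives $\big|\|Ex\|_2-\|x\|_2\big|\le C\nu^{-2}\sqrt\kappa\,\|x\|_2$. The set $E\Sigma_d$ is a union of at most $e^{2\kappa d}$ subspaces of dimension $d$. By (F1), with high probability the singular values of $\Gamma$ on all of them are within $C\sqrt{\kappa d/n}$ of $1$. Both errors tend to zero by (\ref{eq:par}).
\end{proof}

For $\zeta=0$, the next lemma is an $\ell_p$ form of the quotient property of \cite{woj}.

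\begin{lem}\label{le:tail}
With high probability the following holds. For every $f_0\in\R^n$ and every $\zeta\in\R^m$ supported in one block, there is $z\in\R^N$, vanishing on $\{1,\dots,m\}$, with
$$
\Phi z=f_0+\nu A\zeta,\qquad\|z\|_p\le C\mu\,(\|f_0\|_2+\|\zeta\|_2).
$$
\end{lem}

\begin{proof}
The zero columns of $\Theta$ correspond to a Gaussian submatrix of $\Phi$ with at least $N/2$ columns. By (F1), with high probability its $n$ singular values are at least $\frac12\sqrt{N/n}$. Every $f_0$ is then of the form $\Phi z$, with $z$ supported on these columns and
$$
\|z\|_p\le N^{1/p-1/2}\cdot2\sqrt{n/N}\,\|f_0\|_2\le C\mu\|f_0\|_2 .
$$
This settles the case $\zeta=0$.

In general, regard $\zeta$ as a vector in $\R^d$. Let $z_1$ equal $\nu^3\Theta_0^+\zeta$ on the $J$ columns belonging to its block, where $\Theta_0^+$ is the pseudoinverse, and let $z_1$ vanish elsewhere. Then $\Phi z_1=Bz_1+\nu A\zeta$, with $B$ acting on the last $N-m$ coordinates. By (\ref{eq:par}),
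$$
\|z_1\|_2\le2\nu^3\sqrt{d/J}\,\|\zeta\|_2\le C\mu J^{1/2-1/p}\|\zeta\|_2 .
$$
Thus $\|z_1\|_p\le C\mu\|\zeta\|_2$, and $\|z_1\|_2\le C\|\zeta\|_2$ because $J\ge k$. The vectors $z_1$ lie in $h\le n$ fixed subspaces of dimension $d$. By (F1), with high probability $B$ has norm at most $2$ on each of them. It remains to apply the first case to $f_0-Bz_1$.
\end{proof}

For an $n\times n$ matrix $Q$ and a set $S$ of indices, let
$$
V(S):={\rm span}\{Q\varphi_j:j\in S\},
$$
and let $\Pi_S$ be the orthogonal projection onto $V(S)$. We say that $S$ {\em exposes} an index $t\le m$ if $\|\Pi_S\xi_t\|_2>1/\nu$.

\begin{lem}\label{le:hidden}
With high probability, for every $Q$ there is a group $T$ such that no set $S$ with $\#S\le M$ exposes more than $k/4$ elements of $T$.
\end{lem}

\begin{proof}
Suppose that the conclusion fails for some $Q$. Then each group $T$ has a set $S_T$, with $\#S_T\le M$, that exposes more than $k/4$ of its elements. Form an $n\times m$ matrix $Z$ as follows. If $t\in T$ is exposed by $S_T$, column $t$ of $Z$ is $\Pi_{S_T}\xi_t/\|\Pi_{S_T}\xi_t\|_2$. All other columns are zero. More than $m/4$ columns are nonzero, so in the Frobenius inner product
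\begin{equation}\label{eq:corr}
\ip Z\Xi>4\alpha\|Z\|_F,\qquad\text{where }\alpha:=\frac{\sqrt m}{8\nu}.
\end{equation}
Moreover, $Z$ belongs to the set $X$ of all products $Q\Phi R$, where $Q$ is arbitrary and, for each group $T$ and each $t\in T$, column $t$ of $R$ is supported in $S_T$.

We now fix the family $(S_T)$ and bound the probability that some $Z\in X$ satisfies (\ref{eq:corr}). Let $\Omega$ be the set of columns of $B$ that correspond to indices in $\bigcup_TS_T$. Then $\#\Omega\le c_0m$. Put
$$
Y:=B_\Omega+\nu^{-2}\Xi\Theta_\Omega .
$$
The columns $\varphi_j$ with $j\in\bigcup_TS_T$ are determined by $(U,Y)$, and hence so is $X$.

Write $\Xi=\Xi_1+\Xi_2$ with $\Xi_1:=\EE[\Xi\mid U,Y]$. All these matrices are jointly normal, so $\Xi_2$ is independent of $(U,Y)$. As vectors in $\R^{nm}$, both $\Xi_1$ and $\Xi_2$ are centered and have covariance at most $I/n$. Each row of $\Xi_1$ has covariance
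$$
n^{-1}\nu^{-4}\,\Theta_\Omega\big(I+\nu^{-4}\Theta_\Omega^\top\Theta_\Omega\big)^{-1}\Theta_\Omega^\top .
$$
The columns of $\Theta$ have length at most $1$, so $\EE\|\Xi_1\|_F^2\le c_0m/\nu^4\le\alpha^2/4$.

Given $(U,Y)$, the set $X$ is the image of a quadratic map in $P:=n^2+mM$ variables. By (\ref{eq:par}) and $n\ge\nu^8k$, we have $P\le Cnm/\nu^4$ and $nm/P\le C\nu^4$. Lemma \ref{le:net} with $\theta=1/(16\nu)$ gives a net $\mathcal N$ for the normalized elements of $X$, depending only on $(U,Y)$, with
$$
\log\#\mathcal N\le Cnm\,\nu^{-4}\log\nu .
$$
Since $n\alpha^2=nm/(64\nu^2)$, Gaussian concentration and a union bound over $\mathcal N$ show that, outside an event of probability $\exp(-cnm/\nu^2)$,
$$
\|\Xi_1\|_F\le\alpha,\qquad\|\Xi_2\|_F\le2\sqrt m,\qquad\max_{Z_0\in\mathcal N}\ip{Z_0}{\Xi_2}\le\alpha .
$$
These inequalities give $\ip Z\Xi\le(2\alpha+2\theta\sqrt m)\|Z\|_F=3\alpha\|Z\|_F$ for all $Z\in X$, which excludes (\ref{eq:corr}).

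Finally, there are at most $(eN/M)^{Mm/k}\le\exp(2c_0\kappa m)$ families $(S_T)$. As $\kappa m\le nm/\nu^7$, a union bound over them completes the proof.
\end{proof}

A further difficulty is that the support $\Lambda$ may depend on the tail, and may contain columns chosen to absorb it. We deal with this by building nested sets of potentially useful columns and placing random noise at every level.

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a realization of $\Phi$ for which the conclusions of Lemmas \ref{le:rip}, \ref{le:tail} and \ref{le:hidden} hold. Then (i) holds with $s=d$, and so does (ii). To prove (iii), let $G$ be invertible, put $Q:=G^\top G$, and let $T$ be the group given by Lemma \ref{le:hidden}. By the RIP, $\dim V(S)=\#S$ whenever $\#S\le d$.

\medskip
{\em Step 1: nested sets.} Let $F_0:=T$ and
$$
F_{i+1}:=F_i\cup H_i,\qquad H_i:=\{j:\|\Pi_{F_i}\varphi_j\|_2>\rho_i^{-\lambda}\},\qquad0\le i<8c_0 .
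$$
We claim that $\#F_i\le\rho_ik$ for all $i$. Suppose that this holds for some $i<8c_0$. If $H\subset H_i$ and $\#H\le d$, then $\Pi_{F_i}\Phi_H$ has rank at most $\rho_ik$ and norm at most $\sqrt2$. Therefore
$$
\rho_i^{-2\lambda}\,\#H\le\|\Pi_{F_i}\Phi_H\|_F^2\le2\rho_ik .
$$
Since $2\rho_i^{2\lambda+1}k\le\nu k<d$, the set $H_i$ has no subset of size $d$, and the bound applies to $H_i$ itself. Thus $\#F_{i+1}\le3\rho_i^{2\lambda+1}k\le\rho_{i+1}k$.

\medskip
{\em Step 2: a random tail.} Let $g_i$ be a standard normal vector in $V(F_i)$ for $0\le i<8c_0$, and let $\zeta$ be a standard normal vector supported on $T$, all independent. Set
$$
f:=\sum_{i=0}^{8c_0-1}\frac{g_i}{\sqrt{\rho_ik}}+\nu A\frac{\zeta}{\sqrt k}.
$$
Each of the vectors $g_i/\sqrt{\rho_ik}$ and $\zeta/\sqrt k$ has expected length at most $1$. By Markov's inequality and Lemma \ref{le:tail}, there is a constant $C_1$ such that, with probability at least $1/2$,
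\begin{equation}\label{eq:z}
f=\Phi z\quad\text{for some $z$ with $z_T=0$ and }\|z\|_p\le C_1\mu .
\end{equation}

\medskip
{\em Step 3: one pattern of the support.} Call $(i,S,S')$ a {\em pattern} if $0\le i<8c_0$ and
$$
T\subset S\subset F_i,\quad\#S\le M,\qquad S'\subset F_{i+1}\setminus F_i,\quad\#S'\le k/8 .
$$
Fix a pattern. Let $T_S$ be the set of elements of $T$ exposed by $S$, so that $\#T_S\le k/4$. Define
$$
W:=\{v\in V(S):\ip v{\varphi_j}=0\text{ for all }j\in(S\setminus T)\cup T_S\cup S'\}.
$$
Its dimension $r$ is at least $\#S-(\#S-k)-k/4-k/8\ge k/2$. For $v\in W$ put $|v|:=(\EE\ip vf^2)^{1/2}$. Since $W\subset V(F_i)$,
\begin{equation}\label{eq:norm}
|v|^2\ge\frac{\|v\|_2^2}{\rho_ik}+\frac{\nu^2}k\sum_{t\in T}\ip v{a_t}^2 .
\end{equation}
In particular, $|\cdot|$ is a Euclidean norm on $W$.

Let $\mathcal J:=S\cup S'\cup F_{i+1}^c$. We claim that
\begin{equation}\label{eq:short}
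|\ip v{\varphi_j}|\le2\rho_i^{-\lambda}\sqrt{\rho_ik}\;|v|\qquad\text{for all }v\in W,\ j\in\mathcal J .
\end{equation}
For $j\in(S\setminus T)\cup T_S\cup S'$, the left side vanishes. For $j\notin F_{i+1}$, it is at most $\rho_i^{-\lambda}\|v\|_2$, and (\ref{eq:norm}) applies. For $j=t\in T\setminus T_S$, we use $\varphi_t=a_t-\xi_t$ and (\ref{eq:norm}) to get
$$
|\ip v{\varphi_t}|\le\frac{\sqrt k}\nu|v|+\frac{\|v\|_2}\nu\le\frac2\nu\sqrt{\rho_ik}\;|v| .
$$
Since $\nu\ge\rho_i^\lambda$, this proves (\ref{eq:short}).

We say that the pattern {\em absorbs} $f$ if there is a vector $w$, supported in $\mathcal J$, with
$$
\|w\|_1\le2c_0C_1\kappa\sqrt k\qquad\text{and}\qquad f-\Phi w\perp W .
$$
Let $v_1,\dots,v_r$ be a basis of $W$ that is orthonormal for $|\cdot|$. Then $(\ip{v_l}f)_{l\le r}$ is a standard normal vector in $\R^r$, and its density is at most $1$. If the pattern absorbs $f$, this vector lies in the absolutely convex hull of the fixed vectors
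$$
2c_0C_1\kappa\sqrt k\,\big(\ip{v_l}{\varphi_j}\big)_{l\le r},\qquad j\in\mathcal J .
$$
By (\ref{eq:short}), their lengths are at most $C\kappa\rho_i^{1/2-\lambda}k$. Using (F5), $r\ge k/2$, $\log(2+N/r)\le2\kappa$ and $\kappa\le\rho_i$, we conclude that
\begin{equation}\label{eq:ball}
\mathbb P(\text{the pattern absorbs }f)\le\big(C\kappa^{3/2}\rho_i^{1/2-\lambda}\big)^r\le\big(C\rho_i^{2-\lambda}\big)^{k/2}.
\end{equation}

\medskip
{\em Step 4: all patterns.} For real $0<t\le a$, a set with at most $a$ elements has at most $(ea/t)^t$ subsets of size at most $t$. So the number of patterns with a given $i$ is at most
$$
(e\rho_i)^{c_0k}(8e\rho_{i+1})^{k/8}\le C^k\rho_i^{(c_0+(\lambda+1)/4)k}.
$$
The choice $\lambda=4c_0+9$ gives $c_0+(\lambda+1)/4+(2-\lambda)/2=-1$. By (\ref{eq:ball}), the probability that some pattern absorbs $f$ is at most $8c_0(C/\kappa)^k<1/2$. We can therefore fix $f$ and $z$ such that (\ref{eq:z}) holds and no pattern absorbs $f$.

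\medskip
{\em Step 5: the signal.} Choose $\tau>\kappa\|z\|_p$ and set $x:=\tau\one_T+z$. Then $\sigma_k(x)_p\le\|z\|_p$. Let $x^*$ be a least squares fit of $x$ for $G\Phi$ on a set $\Lambda$ with $\#\Lambda\le M$. Suppose that (\ref{eq:bad}) fails for some $q\in[p,2]$, so that
$$
\|x^*-x\|_q\le\kappa k^{1/q-1/p}\|z\|_p<\tau .
$$
This forces $T\subset\Lambda$. Hence $w:=x^*-\tau\one_T$ is supported in $\Lambda$, and it equals $(x^*-x)_\Lambda+z_\Lambda$. H\"older's inequality gives
$$
\|w\|_1\le M^{1-1/q}\|x^*-x\|_q+M^{1-1/p}\|z\|_p\le2c_0\kappa k^{1-1/p}\|z\|_p\le2c_0C_1\kappa\sqrt k .
$$
The normal equations say that $\Phi x-\Phi x^*=f-\Phi w$ is orthogonal to $V(\Lambda)$.

The $8c_0$ sets $F_{i+1}\setminus F_i$ are disjoint, so one of them contains at most $k/8$ elements of $\Lambda$. For this $i$, put $S:=\Lambda\cap F_i$ and $S':=\Lambda\cap(F_{i+1}\setminus F_i)$. Then $(i,S,S')$ is a pattern with $\Lambda\subset\mathcal J$ and $W\subset V(\Lambda)$. It absorbs $f$, contrary to Step 4. This proves (iii).
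\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plain}]
We couple a sparse vector to a constant tail. A kernel vector of a similar shape is used in \cite{ccw}. Let $T:=\{1,\dots,k\}$, $u:=k^{-1/2}\one_T$ and $\beta:=\delta/(10\sqrt s)$. For $v\in\R^N$ write
$$
v^\perp:=v-\ip uv\,u,\qquad\ell(v):=\beta\sum_{j>k}v_j .
$$
By (F1) with a union bound, and by Lemma \ref{le:width} with $E=I$, there is a matrix $\Gamma$ with at most $C(L+s\log(eN/s))$ rows that satisfies both $\RIP(2s,\delta/2)$ and the conclusion of Lemma \ref{le:width}. Define
$$
\Phi v:=\big(\Gamma v^\perp,\ \ip uv+\ell(v),\ \ell(v)\big).
$$

If $v\in\Sigma_s$, then $v^\perp\in\Sigma_{2s}$ and $|\ell(v)|\le\delta\|v\|_2/10$. Therefore
$$
\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le(\delta/2+\delta/5+\delta^2/50)\|v\|_2^2\le\delta\|v\|_2^2 .
$$
For every $v$ we have $|\ip uv|\le\sqrt2\|\Phi v\|_2$. Also $\|v^\perp\|_p\le2\|v\|_p$, because $\|u\|_p\|u\|_{p'}=1$. Hence
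$$
\|v\|_2\le\|v^\perp\|_2+|\ip uv|\le5\|\Phi v\|_2+\|v\|_p/(4\mu),
$$
and Lemma \ref{le:decoder} gives property (ii).

Let $x:=\tau\one_T+\one_{T^c}$, so that $\sigma_k(x)_p\le N^{1/p}$. Let $x^*$ be a least squares fit of $x$ on a set $\Lambda$ with $\#\Lambda\le M\le N/2$. If $T\not\subset\Lambda$, then $\|x^*-x\|_q\ge\tau$, and the assertion holds once $\tau$ is large enough.

If $T\subset\Lambda$, the residual is orthogonal to $\Phi u=(0,1,0)$. This means that $\ip\psi{x^*-x}=0$ for $\psi:=u+\beta\one_{T^c}$. All entries of $x^*-x$ outside $\Lambda$ equal $-1$, so
$$
\frac{\beta N}2\le\beta\,\#\Lambda^c=\ip{\psi_\Lambda}{x^*-x}\le\big(k^{1/2-1/q}+\beta M^{1-1/q}\big)\|x^*-x\|_q .
$$
Since $\sqrt L=\mu N^{1/p'}$, this rearranges to
$$
\|x^*-x\|_q\ \ge\ \frac{\sqrt L}{2\big(10\sqrt s/\delta+\sqrt k\,(M/k)^{1-1/q}\big)}\cdot\frac{N^{1/p}}{k^{1/p-1/q}},
$$
which implies the stated bound.
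\end{proof}

\end{document}
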